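# Concentration of Spectral Empirical Distributions for Isotropic Log-Concave Random Matrices: Sharp Rates and Failure of Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be an $n\times n$ real symmetric random matrix whose distribution is log-concave and isotropic for the trace inner product. Let $F_n$ be the spectral empirical distribution function of $X/\sqrt n$. We show that the largest possible expected Lévy distance between $F_n$ and its mean has the exact order $(\log n/n)^{2/3}$. For the Kantorovich distance the order is $n^{-2/3}$, up to powers of $\log n$. Thus isotropy and log-concavity do not imply the eigenvalue rigidity known for independent entries. The lower bounds come from a construction of isotropic log-concave ensembles in which a vanishing fraction of the spectrum, outside the bulk, is placed under direct control. In one of them, about $n/\log^8n$ eigenvalues are pinned at deterministic points and their eigenvectors are localized on single coordinates with mass $1/5$.

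# Chapter 1. Introduction

The spectral empirical distribution of a Wigner matrix lies within $1/n$ of its mean, up to lower order factors. Less is known when the entries are dependent and satisfy only a Poincaré-type inequality. Bobkov and Götze [5] reach the rate $n^{-2/3}$ in the Kantorovich distance. Kim [13] obtains $n^{-1/2}\log n$ in the Lévy distance, which requires no regularity of the mean distribution.

Kim's thesis, our starting point, treats two models: samples from log-concave distributions, and eigenvalues of random matrices. Here we join them and sample the matrix itself from an isotropic log-concave distribution. The Kannan–Lovász–Simonovits (K-L-S) conjecture is now a theorem [4], so such a matrix satisfies a Poincaré-type inequality with an absolute constant. One might expect convexity and isotropy to improve the rate from $n^{-2/3}$ to $1/n$, as independence does.

We prove that they do not. We find the worst-case rate exactly in the Lévy distance, and up to logarithms in the Kantorovich distance. The upper bounds follow quickly from known tools. The main work lies in the lower bounds.

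The obstacle to any example is that matrices with a prescribed spectrum form a curved set, so concentration near this set seems to contradict log-concavity. However, the loss of convexity caused by a nonlinear change of matrix variables is controlled by the *operator* norm of the gradient of the potential. This norm can be kept small while the potential is made extremely stiff on smaller and smaller spectral scales.

Chapter 2 states the problem and the results, and Chapter 3 proves the upper bounds. Chapter 4 develops the convexity estimates. In Chapter 5 we build a non-isotropic matrix with a pinned spectrum. Chapter 6 embeds such matrices into exactly isotropic ones, and Chapter 7 deduces the lower bounds. The required facts on matrix power series are collected in the Appendix.

# Chapter 2. The Problem of Concentration for Log-Concave Matrices

## 2.1 Definitions, Notations, and the Statement of the Problem

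Let $\mathbf S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle x,y\rangle=\operatorname{tr}xy$. We write $|x|$, $\|x\|$ and $\|x\|_1$ for the Hilbert–Schmidt, operator and nuclear norms.

**Definition 2.1.** The class $\mathcal C_n$ consists of the random matrices $X\in\mathbf S_n$ that have a log-concave density and are isotropic:
$$\mathbf EX=0,\qquad \mathbf E\langle X,\theta\rangle^2=|\theta|^2\quad(\theta\in\mathbf S_n).$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X/\sqrt n$, and put
$$F_n(x)=\tfrac1n\operatorname{card}\{i:\lambda_i\le x\},\qquad F=\mathbf EF_n .$$
The Lévy distance $L(F,G)$ is the least $h\ge0$ such that $F(x-h)-h\le G(x)\le F(x+h)+h$ for all $x$. The Kantorovich distance is $W_1(F,G)=\int|F-G|\,dx$. As usual, PI$(\sigma^2)$ and LSI$(\sigma^2)$ denote the inequalities $\operatorname{Var}g\le\sigma^2\mathbf E|\nabla g|^2$ and $\operatorname{Ent}g^2\le2\sigma^2\mathbf E|\nabla g|^2$.

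**Problem.** How large can $\mathbf EL(F_n,F)$ and $\mathbf EW_1(F_n,F)$ be when $X\in\mathcal C_n$?

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive absolute constants. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. "With high probability" means with probability tending to one.

## 2.2 Known Results

For the Gaussian unitary ensemble, the Kolmogorov distance from $F_n$ to the semicircle law is of order $\ell/n$ [8]. Rigidity at the scale $n^{-1+\varepsilon}$ holds for Wigner matrices [11], and in the bulk for matrices with decaying correlations [1]. It also holds for sample covariance matrices with independent log-concave columns [2, 15]. All these results use independence or a decay of dependence.

For $X\in\mathcal C_n$ we use two general facts.

- The distribution of $X$ satisfies PI$(C)$ [4].
- Eldan and Lehec [10] bound the mean of any norm of an isotropic log-concave vector in $\mathbf R^N$ by $C\tau_N\sqrt{\log N}$ times its Gaussian mean. Their third-moment constant $\tau_N$ is bounded under PI$(C)$.

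Consequently
$$\mathbf E\|X\|\le C\sqrt{n\ell}.\tag{2.1}$$

We also use the standard estimates for extreme singular values of Gaussian matrices [9]. In particular, a centered Gaussian matrix of size at most $k$ with covariance at most $\tau^2\mathrm{Id}$ has norm at most $C\tau(\sqrt k+t)$ with probability at least $1-e^{-t^2}$.

## 2.3 Main Results

**Theorem 2.2.** *For all sufficiently large $n$,*
$$c\Big(\frac{\log n}{n}\Big)^{2/3}\le\sup_{X\in\mathcal C_n}\mathbf EL(F_n,F)\le C\Big(\frac{\log n}{n}\Big)^{2/3},$$
$$\frac{c}{n^{2/3}\log^6n}\le\sup_{X\in\mathcal C_n}\mathbf EW_1(F_n,F)\le\frac{C\log^{1/6}n}{n^{2/3}}.$$
*The second lower bound holds for a matrix that also satisfies* LSI$(C)$.

**Theorem 2.3.** *For large $n$ there are $X\in\mathcal C_n$, an integer $k\ge n/(2\ell^8)$, and deterministic points $x_1<\dots<x_k$ with $x_{i+1}-x_i\ge\ell^6/n$, with the following property. With high probability, uniformly in $i\le k$,*
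$$|\lambda_i-x_i|\le 2\ell^4/n,\qquad \langle v_i,e_{n-k+i}\rangle^2=\tfrac15+o(1),$$
*where $v_i$ is the unit eigenvector of $\lambda_i$.*

**Remark.** The examples are log-concave measures, and we do not claim that they can be taken uniform on convex bodies. Their exceptional eigenvalues lie outside the bulk. Lack of symmetry is essential for the Kantorovich lower bound, as Theorem 3.2 shows.

# Chapter 3. Upper Bounds under Poincaré-type Inequalities

## 3.1 The Lévy Distance

The next bound improves the rate in [13, Theorem 6.8]. Its proof is a variant of the partition argument of [5].

**Theorem 3.1.** *If $X\in\mathbf S_n$ satisfies* PI$(\sigma^2)$*, then $\mathbf EL(F_n,F)\le C(\sigma\ell/n)^{2/3}+C/n$.*

*Proof.* Put $j=\lceil(\sigma^2n\ell^2)^{1/3}\rceil$. We may assume $1\le j\le n$. Split the ordered eigenvalues into $b=\lfloor n/j\rfloor$ consecutive groups of size $j$ and a remainder. Let $m_i$ be the average of the $i$-th group.

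By the Hoffman–Wielandt inequality, $m_i$ is a $(jn)^{-1/2}$-Lipschitz function of $X$. Exponential concentration under PI [5, Lemma 2.2] shows that, with probability at least $1-6n^{-2}$,
$$\max_i|m_i-\mathbf Em_i|\le t:=3\sigma\ell/\sqrt{jn}.$$
Let $G$ assign mass $j/n$ to each $\mathbf Em_i$, and the remaining mass to $\mathbf Em_b$. Each $m_i$ lies between the extreme members of its group. So on the above event,
$$G(x-t)-2j/n\le F_n(x)\le G(x+t)+2j/n\quad\text{for all }x.$$
Taking expectations gives the same inequalities for $F$, with an extra error $6n^{-2}$. Hence $\mathbf EL(F_n,F)\le2t+4j/n+12n^{-2}$. □

## 3.2 The Kantorovich Distance

For $X\in\mathcal C_n$, the vector $(\lambda_i)$ satisfies PI$(\sigma_n^2)$ with $\sigma_n=C/\sqrt n$. Theorem 1.1 of [5] states that
$$\mathbf EW_1(F_n,F)\le C\sigma_n\Big(\frac{A+\ell}{n}\Big)^{1/3},\qquad A=\frac{\mathbf E(\lambda_n-\lambda_1)}{\sigma_n}.$$
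By (2.1), $A\le C\sqrt{n\ell}$. Together with Theorem 3.1, this proves both upper bounds in Theorem 2.2.

## 3.3 Invariant Distributions

Under orthogonal invariance the logarithmic repulsion supplies extra convexity, as it does for $\beta$-ensembles in [6].

**Theorem 3.2.** *If $X\in\mathcal C_n$ is invariant under orthogonal conjugation, then $\mathbf EW_1(F_n,F)\le C\ell^{3/2}/n$.*

*Proof.* The vector $(\lambda_i)$ has a log-concave density multiplied by $\prod_{i<j}(\lambda_j-\lambda_i)$. The Brascamp–Lieb inequality [7] gives
$$\operatorname{Var}\langle a,\lambda\rangle\le\mathbf E\sup_w\frac{\langle a,w\rangle^2}{\mathcal E(w)},\qquad \mathcal E(w)=\sum_{i<j}\frac{(w_i-w_j)^2}{(\lambda_i-\lambda_j)^2}.$$
Halve $\{1,\dots,n\}$ repeatedly. Let $I$ be one half of an interval $I'$, and let $R$ be the range of $\lambda$ on $I'$. The averages of $w$ over $I$ and $I'$ differ by at most $CR\sqrt{\mathcal E(w)}/|I'|$. Also $\mathbf ER^2\le C(\mathbf ER)^2$, because $R\geq 0$ is log-concave. So the difference of the two averages of $\lambda$ has standard deviation at most $C\,\mathbf ER/|I'|$.

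Write each $\lambda_i$ as the overall average plus a telescoping sum of such differences. The overall average has standard deviation $1/n$. Summing over $i$,
$$\sum_i\sqrt{\operatorname{Var}\lambda_i}\le1+C\ell\,\mathbf E(\lambda_n-\lambda_1)\le C\ell^{3/2}.$$
Finally, $\mathbf EW_1(F_n,F)\le\frac2n\sum_i\mathbf E|\lambda_i-\mathbf E\lambda_i|$ by [5, (1.4)]. □

# Chapter 4. Convexity and Changes of Matrix Variables

## 4.1 Convexity on a Non-Convex Set

For a smooth function $V$, write
$$\mathcal B_V(x,y)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle .$$

**Definition 4.1.** Let $\xi$ be a random tuple of matrices, with density $e^{-V}$ on an open set $\mathcal G$ and zero elsewhere.

- It is *$\kappa$-convex* if $\mathcal B_V(x,y)\ge\frac\kappa2|x-y|^2$ for all $x,y\in\mathcal G$.
- Its *force* is $\sup_{\mathcal G}\|\nabla V\|$.
- It is *interior* if $\mathcal G\subset\{|x|\le n\}$ and, for some fixed $p$, the event $\operatorname{dist}(\xi,\mathcal G^c)<n^{-p}$ has negligible probability.

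The set $\mathcal G$ need not be convex. The next lemma shows that this does no harm.

**Lemma 4.2.** *Let $\xi$ be interior and $\kappa$-convex, with $\kappa\ge1$. There is a probability measure $\mu$ with a $\kappa$-strongly convex potential such that $\mu(\mathcal G^c)$ is negligible and $\mu(\,\cdot\mid\mathcal G)$ is the law of $\xi$. The means and covariances of $\mu$ and $\xi$ differ negligibly. Moreover, $\operatorname{Var}h(\xi)\le2\|h\|_{\rm Lip}^2/\kappa$ for every Lipschitz function $h$.*

*Proof.* Define
$$\widetilde V(y)=\sup_{x\in\mathcal G}\Big[V(x)+\langle\nabla V(x),y-x\rangle+\tfrac\kappa2|y-x|^2\Big].$$
This function is $\kappa$-strongly convex and equals $V$ on $\mathcal G$. Let $\mu$ have density proportional to $e^{-\widetilde V}$. Then $\mu$ satisfies PI$(1/\kappa)$.

Put $q=\mu(\mathcal G)$ and $\varepsilon=\mathbf P\{\operatorname{dist}(\xi,\mathcal G^c)<2n^{-p}\}$, with $p$ so large that $\varepsilon$ is negligible. Apply PI to $\varphi=\min\{1,n^p\operatorname{dist}(\cdot,\mathcal G^c)\}$. This gives
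$$q(1-\varepsilon)(1-q)\le\operatorname{Var}_\mu\varphi\le n^{2p}q\varepsilon ,$$
so $1-q$ is negligible.

Since $\mathcal G\subset\{|x|\le n\}$, strong log-concavity bounds the fourth moment of $\mu$ by a power of $n$. The claim on moments follows by Cauchy–Schwarz. The last claim holds because the law of $\xi$ is at most $\mu/q$. □

## 4.2 Changes of Variables

We use *tame* maps, defined in Appendix A. They are given near each point by matrix power series with dimension-free bounds. For a tame map $\Phi$ on an open convex set,
$$\|\Phi(v)-\Phi(u)-D\Phi(u)(v-u)\|_1\le C|v-u|^2.\tag{4.1}$$
The nuclear norm on the left is the essential point.

**Lemma 4.3.** *Write $u=(y,s)$, where $s\in\mathbf S_k$ and $y$ is a possibly empty tuple of matrices. Let $\Phi:\mathcal O\to\mathbf S_k$ be tame on an open convex set and injective in $s$. Suppose that the inverse of $\mathcal L=\partial_s\Phi$ is bounded by $C$ for the operator, Hilbert–Schmidt and nuclear norms.*

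*Let $\xi$ have density $e^{-G}$ on $\mathcal G\subset\mathcal O$, with $\|\nabla_sG\|\le f$. Put $\Psi(y,s)=(y,\Phi(y,s))$. Then $\Psi(\xi)$ has a density $e^{-V}$ on $\Psi(\mathcal G)$, and for $u,v\in\mathcal G$,*
$$\nabla_sV(\Psi u)=(\mathcal L^*)^{-1}(\nabla_sG(u)+e),\qquad\|e\|\le Ck,\tag{4.2}$$
$$\mathcal B_V(\Psi u,\Psi v)\ge\mathcal B_G(u,v)-C(f+k)|u-v|^2.\tag{4.3}$$

*Proof.* We have $V\circ\Psi=G+J$, where $J=\log|\det\mathcal L|$. By Lemma A.2, $\|\nabla_sJ\|\le Ck$, and the Hessian of $J$ is bounded by $Ck$ on $\mathcal O$. The chain rule gives (4.2), and hence $\|\nabla_sV\|\le C(f+k)$. Since $\Psi$ is linear in its first component,
$$\mathcal B_V(\Psi u,\Psi v)=\mathcal B_{G+J}(u,v)-\big\langle\nabla_sV(\Psi u),\,\Phi(v)-\Phi(u)-D\Phi(u)(v-u)\big\rangle .$$
Now apply (4.1). □

Under $\Psi$, the distance to the boundary of $\mathcal G$ decreases by at most the factor $\sup\|D\Psi^{-1}\|$, computed for the Hilbert–Schmidt norm. We use this to check that our matrices are interior.

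# Chapter 5. A Random Matrix with a Pinned Spectrum

Let $k=2^J$ be the largest power of two not exceeding $n/\ell^8$. For $0\le j\le J$ put
$$g_j=\frac{2^j\ell^6}{n},\qquad r_j=\frac{g_j}{\ell^2},\qquad\kappa_j=\frac n{g_j}.$$
Then
$$\kappa_jr_j=n/\ell^2,\qquad\kappa_jr_j^2=2^j\ell^2.\tag{5.1}$$
Define diagonal matrices by $A_0=0$ and $A_j=\operatorname{diag}(A_{j-1},A_{j-1}+t_jI)$. Here $t_j>0$ is chosen so that the spectra of the two blocks are separated by a gap of length $g_j$. By induction, $\|A_j\|=jg_j$. Write $A=A_J=\operatorname{diag}(a_1,\dots,a_k)$.

**Proposition 5.3.** *There is an interior, $n\ell^2/2$-convex random matrix $S\in\mathbf S_k$ with force $O(n/\ell)$ and $\|S\|=O(1/\ell)$, such that*
$$S=U\Lambda U^T,\qquad\|\Lambda-A\|\le\ell^4/n,\qquad\|U-I\|=O(1/\ell),$$
*where $\Lambda$ is diagonal and $U$ is orthogonal.*

The proof joins two blocks at a time by a small rotation. The rotation is the one familiar from the Schrieffer–Wolff transformation [17].

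*Proof.* We construct $S_j\in\mathbf S_{2^j}$ that is $\kappa_j/2$-convex, satisfies $\|S_j-A_j\|<r_j$, and has force at most $f_j$, where
$$f_0=n/\ell^2,\qquad f_j=(1+C\ell^{-2})(f_{j-1}+2n/\ell^2).$$
Since $J\le2\ell$, all $f_j$ are $O(n/\ell)$. Let $S_0$ have density proportional to $e^{-\kappa_0s^2/2}$ on $(-r_0,r_0)$.

**The map.** Denote the two blocks of $A_j$ by $A'$ and $A''$. Split $z\in\mathbf S_{2^j}$ into its block-diagonal part $z_d$ and its off-diagonal part $z_o$, and let $w$ be the lower left block of $z$. Put
$$b=-\int_0^\infty e^{-tA''}we^{tA'}dt,\qquad B=\begin{pmatrix}0&-b^T\\ b&0\end{pmatrix}.$$
Then $[B,A_j]=z_o$, and $\int_0^\infty\|e^{-tA''}\|\,\|e^{tA'}\|\,dt=1/g_j$. Define
$$\Phi(A_j+z)=e^B(A_j+z_d)e^{-B}=A_j+\sum_{p\ge0}\frac{\operatorname{ad}_B^p\,z_d}{p!}+\sum_{p\ge0}\frac{\operatorname{ad}_B^p\,z_o}{(p+1)!}.$$
Thus $\Phi(A_j+z)=A_j+z+g_j\varphi(z/g_j)$. Here $\varphi$ is a power series with terms of degree at least two and with weight at most $C$ at radius $1$, in the sense of Appendix A.

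Consequently $\Phi$ is tame on $\{\|z\|<r_j\}$ when $g_j$ is taken as the unit of length. On this ball, $D\Phi=\mathrm{Id}+O(\ell^{-2})$ in all three norms. In particular, $\Phi$ is injective there.

**The inductive step.** Let the two blocks of $z_d$ be independent copies of $S_{j-1}-A_{j-1}$. Independently, let $z_o$ have density proportional to $e^{-\kappa_j|z_o|^2/2}$ on $\{\|z_o\|<r_j/4\}$. Put $S_j=\Phi(A_j+z)$.

Since $r_{j-1}=r_j/2$, we have $\|z\|<3r_j/4$. Hence $\|S_j-A_j\|<r_j$.

Since $\kappa_{j-1}/2=\kappa_j$, the matrix $z$ is $\kappa_j$-convex. By (5.1), its force is at most $f_{j-1}+n/\ell^2$. Apply Lemma 4.3 in the unit $g_j$. The term $e$ in (4.2) contributes at most $C2^j/g_j=Cn/\ell^6$, so $S_j$ has force at most $f_j$. In (4.3), the loss of convexity is at most
$$C\Big(\frac{f_j}{g_j}+\frac{2^j}{g_j^2}\Big)=O\Big(\frac{\kappa_j}{\ell}\Big).$$
As $\Phi$ is $(1+o(1))$-Lipschitz, $S_j$ is $\kappa_j/2$-convex. This completes the induction.

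**Conclusion.** Take $S=S_J$. We have $\kappa_J\ge n\ell^2$ and $\|A\|\le J/\ell^2$. The spectrum of $S$ consists of the $k$ scalar variables at level zero, shifted by the $a_i$. The matrix $U$ is a product of $J$ block-diagonal rotations, each within $O(\ell^{-2})$ of $I$.

By (5.1), each of the fewer than $2k$ truncated Gaussian pieces stays within half of its permitted norm, except with probability $e^{-c\ell^2}$. The $J$ changes of variables reduce distances to the boundary by a factor of at most $2^J\le n$. Hence $S$ is interior. □

# Chapter 6. Embedding into an Isotropic Distribution

## 6.1 The Embedding Theorem

The matrix of Chapter 5 is far from isotropic. We now realize its eigenvalues as the lowest eigenvalues of a member of $\mathcal C_n$. We also allow an independent log-concave perturbation $D$, which will create the fluctuations.

**Theorem 6.1.** *There is an absolute constant $\delta>0$ with the following property. Let $k=o(n)$, and let $S,D\in\mathbf S_k$ be independent. Assume that:*

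1. *$S$ is interior and $\kappa$-convex with $\kappa/n\to\infty$, its force is at most $\delta n$, and $\|S\|\le\varepsilon_n\to0$;*
2. *$D$ is centered and log-concave, possibly degenerate, with $\operatorname{Cov}D\le\frac{\delta}{2n}\mathrm{Id}$, and $\|D\|\to0$ in probability.*

*Then for large $n$ there are $X\in\mathcal C_n$, coupled with $(S,D)$, and constants $\alpha,\beta\to1$ such that, with high probability,*
$$\frac{X}{\alpha\sqrt n}+\beta I=X_1+\operatorname{diag}(0,D)+\Delta,\qquad\|\Delta\|\le\ell/n.\tag{6.1}$$
*Here $X_1\Omega=\Omega S$ for an $n\times k$ matrix $\Omega$ with orthonormal columns, and the other eigenvalues of $X_1$ exceed $1/20$. The last $k$ rows of $\Omega$ form a matrix within $o(1)$ of $5^{-1/2}I$ in operator norm. If $D$ satisfies* LSI$(C/n)$*, then $X$ satisfies* LSI$(C')$*.*

We look for $X_1$ in the form
$$X_1=\begin{pmatrix}M&T^T\\T&Z\end{pmatrix},\qquad M\in\mathbf S_m,\quad m=n-k.$$
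This matrix has a $k$-dimensional kernel exactly when $Z$ equals
$$\Gamma=TM^{-1}T^T.$$
This is the usual Schur complement mechanism for outliers (cf. [3]). We first choose the law of $(M,T)$ and then make $Z$ a function of $(M,T,S)$. In this chapter the constants $c,C$ do not depend on $\delta$, which is taken sufficiently small.

## 6.2 The Distribution of $(M,T)$

The construction has three parameters, to be fixed in Section 6.4. They are matrices $\gamma,R\in\mathbf S_k$ and a symmetric operator $\Sigma$ on $\mathbf S_k$, subject to
$$\|\gamma-I\|\le\delta/4,\qquad\|R^{-1}-I\|\le\delta,\qquad(1-\delta)\mathrm{Id}\le\Sigma\le(1+\delta)\mathrm{Id}.\tag{6.2}$$
All estimates below are uniform in these parameters.

**The reference law.** Put $d=2m+1$. Let $dM$ be a standard Wishart matrix with $d$ degrees of freedom. Independently, let $T$ have independent $N(0,R/d)$ columns. The potential of $(M,T)$ is
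$$V_0=\tfrac d2\operatorname{tr}M-\tfrac m2\log\det M+\tfrac d2\operatorname{tr}(T^TR^{-1}T).$$
The value of $d$ is chosen so that $\mathbf E\Gamma=I$ when $R=I$.

Write $T=W^{1/2}\Theta$ with $W=TT^T$, and put $Q=(\Theta M^{-1}\Theta^T)^{-1}$. In an orthonormal basis that begins with the rows of $\Theta$, the matrix $Q$ is a Schur complement of $M$. Therefore $dQ$ is Wishart with $d-m+k$ degrees of freedom. It is independent of $T$ and of the two other blocks of $M$ in this basis [16, Theorem 3.2.10].

We have $Q=W^{1/2}\Gamma^{-1}W^{1/2}$. Changing variables from $Q$ to $\Gamma$ shows that $(\Gamma,W)$ has density proportional to
$$(\det\Gamma)^{-(d-m+2k+1)/2}(\det W)^{(d-1)/2}\exp\big\{-\tfrac d2\operatorname{tr}(\Gamma^{-1}+R^{-1})W\big\}.$$
Thus, given $\Gamma$, the matrix $dW$ is Wishart with $d+k$ degrees of freedom and scale $(\Gamma^{-1}+R^{-1})^{-1}$. The density of $\Gamma$ is
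$$p(\Gamma)\propto(\det\Gamma)^{(m-k-1)/2}\det(R+\Gamma)^{-(d+k)/2}.$$

**The modified law.** Keep the conditional law of $(M,T)$ given $\Gamma$. Replace $p$ by the Gaussian density with mean $\gamma$ and covariance $\frac2d\Sigma$. Then restrict to the open set
$$\mathcal G_0=\Big\{\tfrac1{20}I<M<4I,\ \ \|T\|<1,\ \ \|\Gamma-\gamma\|<\delta,\ \ \|\Sigma^{-1}(\Gamma-\gamma)\|<\delta\Big\}.$$
From now on, $(M,T)$ has this law.

**Lemma 6.2.** *The pair $(M,T)$ is interior and $cn$-convex.*

*Proof.* The last two conditions in $\mathcal G_0$ hold with $\delta/2$ in place of $\delta$ outside an event of negligible probability, since $k=o(n)$.

Couple $(M,T)$ with a reference pair $(M^0,T^0)$ for $R=I$, using the same $\Theta$ and the same two other blocks of $M$. Then
$$M-M^0=\Theta^T(Q-Q^0)\Theta,\qquad T-T^0=\big(W^{1/2}-(W^0)^{1/2}\big)\Theta.\tag{6.3}$$
Outside an event of negligible probability, each of $W,W^0,Q,Q^0$ equals $\frac12I+O(\delta)$. Also, the spectrum of $M^0$ lies in $[0.08,3]$ and $\|T^0\|\le3/4$. So the first two conditions hold with a constant margin, and $(M,T)$ is interior.

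Up to a constant, the potential on $\mathcal G_0$ is $V_0+H(\Gamma)$, where
$$H(\Gamma)=\tfrac d4\langle\Sigma^{-1}(\Gamma-\gamma),\Gamma-\gamma\rangle+\tfrac{m-k-1}2\log\det\Gamma-\tfrac{d+k}2\log\det(R+\Gamma).$$
On the ball $\|\Gamma-\gamma\|<\delta$, the Hessian of $H$ is
$$\big(\tfrac d2-\tfrac m2+\tfrac d8\big)\mathrm{Id}+O(\delta n)\ \ge\ 0.$$
The gradients of the two logarithmic terms sum to $(\frac m2-\frac d4)I+O(\delta n)=O(\delta n)$. Hence $\|\nabla H\|\le C\delta n$ on $\mathcal G_0$.

On the convex set $\{\frac1{20}I<M<4I,\ \|T\|<1\}$, the map $\Gamma$ is tame and $V_0$ is $cn$-strongly convex. By (4.1),
$$\mathcal B_{H\circ\Gamma}(u,v)\ge-C\delta n|u-v|^2\qquad(u,v\in\mathcal G_0).$$
For small $\delta$ this is absorbed by the convexity of $V_0$. □

## 6.3 The Block $Z$

Work on the convex set
$$\mathcal O=\{\tfrac1{20}I<M<4I,\ \|T\|<1,\ \|S\|<\delta\},$$
and put $N=I+TM^{-2}T^T$. For $K$ close to $N$, define
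$$\Lambda=K^{-1/2}SK^{1/2},\qquad Y=-\sum_{j\ge0}M^{-j-1}T^T\Lambda^j.$$
By Lemma A.3, the equation $K=I+Y^TY$ has a symmetric solution $K=N+O(\|S\|)$ that is a tame function of $(M,T,S)$. Set
$$Z=\Lambda-TY.$$

The series for $Y$ gives $MY+T^T=Y\Lambda$. Multiplying by $Y^T$, we obtain
$$Z=K\Lambda-Y^TMY-Y^TT^T-TY.$$
This is symmetric, because $K\Lambda=K^{1/2}SK^{1/2}$. Moreover, the matrix
$$\Omega=\begin{pmatrix}Y\\I\end{pmatrix}K^{-1/2}$$
has orthonormal columns and satisfies $X_1\Omega=\Omega S$. By interlacing with $M$, all other eigenvalues of $X_1$ exceed $1/20$.

At $S=0$ we have $Z=\Gamma$ and $\partial_SZ[\zeta]=N^{1/2}\zeta N^{1/2}$. Tameness, in the form (A.1), therefore gives
$$Z-\Gamma=O(\|S\|),\qquad\partial_{(M,T)}(Z-\Gamma)=O(\|S\|),\qquad\partial_SZ=N^{1/2}(\cdot)N^{1/2}+O(\|S\|).\tag{6.4}$$
The bounds on derivatives hold in all three norms. Since $N\ge I$, the map $S\mapsto Z$ is injective and its derivative has a bounded inverse.

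Now take $S$ independent of $(M,T)$. The triple $(M,T,S)$ is $cn$-convex, and its force in the variable $S$ is at most $\delta n$. Lemma 4.3 loses at most $C(\delta n+k)$ of this convexity, and the map $(M,T,S)\mapsto X_1$ is $C$-Lipschitz. We conclude that
$$X_1\ \text{ is interior and }\ c'n\text{-convex}.\tag{6.5}$$

## 6.4 Isotropy

The law of $X_1$ is invariant under conjugation by $\operatorname{diag}(O,I)$ for $O\in O(m)$. Consequently the traceless part of $M$, the block $T$, and the pair $(\operatorname{tr}M,Z)$ are mutually uncorrelated. Furthermore:

- $\mathbf EM=\beta I$ for a scalar $\beta$, and the traceless part of $M$ has covariance $2v\,\mathrm{Id}$ for a scalar $v$;
- $T$ is centered, and its columns are uncorrelated with covariance $\frac1m\mathbf ETT^T$.

By (6.3), $M-M^0$ has rank at most $k$ and bounded norm, outside an event of negligible probability. The Wishart moments therefore give
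$$\beta=1+o(1),\qquad dv=1+o(1).$$
The conditional law of $W$ and (6.4) give, in operator norm,
$$\mathbf ETT^T=(\gamma^{-1}+R^{-1})^{-1}+o(1),\qquad\mathbf EZ=\gamma+o(1).$$
Apply the variance bound of Lemma 4.2 separately in the independent variables $(M,T)$ and $S$. By (6.4),
$$\operatorname{Var}\langle\zeta,Z-\Gamma\rangle\le C(\varepsilon_n^2/n+1/\kappa)|\zeta|^2=o(1/n)|\zeta|^2.$$
Hence $\frac d2\operatorname{Cov}Z=\Sigma+o(1)$ as operators on $\mathbf S_k$.

Consider the following continuous map of the parameters:
$$\begin{aligned}
\gamma&\mapsto\gamma+\beta I-\mathbf EZ&&=I+o(1),\\
R^{-1}&\mapsto R^{-1}+(mv)^{-1}I-(\mathbf ETT^T)^{-1}&&=2I-\gamma^{-1}+o(1),\\
\Sigma&\mapsto\Sigma+\tfrac d2(2v\,\mathrm{Id}-\operatorname{Cov}Z-\operatorname{Cov}D)&&=\mathrm{Id}-\tfrac d2\operatorname{Cov}D+o(1).
\end{aligned}$$
For large $n$ it sends the compact convex set (6.2) into itself. By Brouwer's theorem it has a fixed point, which we now use. At this point $\gamma=I+o(1)$, $R=I+o(1)$, and
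$$\mathbf EZ=\beta I,\qquad\mathbf ETT^T=mvI,\qquad\operatorname{Cov}(Z+D)=2v\,\mathrm{Id}.$$

Only the trace of $M$ remains to be corrected. Form $X_1+\operatorname{diag}(0,D)$. Keep the traceless part of $M$, and replace $\operatorname{tr}M$ by an independent $N(m\beta,2mv)$ variable. Subtract $\beta I$ and divide by $\sqrt{2v}$. The resulting matrix is exactly isotropic. The replacement of the trace moves $M$ by a scalar matrix whose coefficient has standard deviation $O(1/n)$, by Lemmas 4.2 and 6.2.

By (6.5) and Lemma 4.2, $X_1$ agrees with a strongly log-concave matrix outside an event of negligible probability. Perform the same operations on that matrix. They preserve log-concavity, by Prékopa's theorem, and they produce a mean and covariance negligibly different from $0$ and $\mathrm{Id}$. A final affine map, negligibly close to the identity, gives $X\in\mathcal C_n$. This proves (6.1) with $\alpha=(2vn)^{-1/2}\to1$.

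The statement on LSI follows from the Bakry–Émery criterion and the stability of LSI under products and Lipschitz maps.

Finally, $\gamma,R\to I$ implies that both differences in (6.3) tend to zero in probability. Since $k=o(n)$, Gaussian concentration and the Marchenko–Pastur law with ratio $1/2$ give, with high probability,
$$N=\big(1+\tfrac1d\operatorname{tr}(M^0)^{-2}\big)I+o(1)=\Big(1+\frac{1/2}{(1-1/2)^3}\Big)I+o(1)=5I+o(1).$$
The last $k$ rows of $\Omega$ form the matrix $K^{-1/2}=N^{-1/2}+o(1)$. Theorem 6.1 is proved. □

# Chapter 7. Applications

We use the quadratic perturbation bound of [14]. If the diagonal blocks of a symmetric $2\times2$ block matrix have spectra at distance at least $g$, then deleting the off-diagonal block $E$ changes each ordered eigenvalue by at most $\|E\|^2/g$.

Apply this to (6.1), in a basis that begins with the columns of $\Omega$. Together with Weyl's inequality, it gives, with high probability,
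$$\max_{i\le k}\big|\lambda_i/\alpha+\beta-\mu_i\big|\le o(1)\|D\|+2\ell/n,\tag{7.1}$$
where $\mu_1\le\dots\le\mu_k$ are the eigenvalues of $S+D/5$.

Let $F_n'$ correspond to an independent copy of $X$. By the triangle inequality, it is enough to bound the distance between $F_n$ and $F_n'$ from below.

## 7.1 Pinned Eigenvalues and Localized Eigenvectors

*Proof of Theorem 2.3.* Take $S$ from Proposition 5.3 and $D=0$. Put $x_i=\alpha(a_i-\beta)$. Since $a_{i+1}-a_i\ge g_1=2\ell^6/n$, the statements on eigenvalues follow from (7.1).

The eigenvectors of $X_1$ belonging to these eigenvalues are $\Omega Ue_i$. Their $(n-k+i)$-th coordinates equal $5^{-1/2}+o(1)$. The perturbation $\Delta$ is $o(g_1)$, so it changes these eigenvectors by $o(1)$. □

## 7.2 The Lower Bound in the Kantorovich Distance

Take the same $S$. Let $k_0=2^j$ be the smallest power of two with $g_j\ge(nk_0)^{-1/2}$. Then
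$$k_0\asymp n^{1/3}\ell^{-4},\qquad h:=\sqrt{\frac{\delta}{2nk_0}}\asymp n^{-2/3}\ell^2.$$
Divide $\{1,\dots,k\}$ into consecutive blocks of size $k_0$, with coordinate projections $\Pi_b$. Put
$$D=h\sum_b\xi_b\Pi_b,$$
where the $\xi_b$ are independent and uniform on $[-1,1]$. The matrices $\Pi_b/\sqrt{k_0}$ are orthonormal. So $D$ satisfies the hypotheses of Theorem 6.1, as well as LSI$(C/n)$.

Different blocks of $A$ are separated by gaps of at least $2g_j$. Hence adding $D/5$ does not change the order of the diagonal entries of $A$. Proposition 5.3 gives
$$U^T(S+D/5)U=A+D/5+o(h).$$
By (7.1), with high probability and uniformly over the indices $i$ in block $b$,
$$\lambda_i/\alpha+\beta=a_i+h\xi_b/5+o(h).$$
The number of blocks tends to infinity, so the average of $|\xi_b-\xi_b'|$ exceeds $1/2$ with high probability. Therefore
$$W_1(F_n,F_n')=\frac1n\sum_i|\lambda_i-\lambda_i'|\ge\frac{ckh}{n}\ge\frac{c'}{n^{2/3}\ell^6}$$
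with high probability. This is the second lower bound in Theorem 2.2.

## 7.3 The Lower Bound in the Lévy Distance

To avoid losing logarithms, we use fewer blocks and a truncated Gaussian $S$. Let $\eta>0$ be a small constant, and put
$$k_0=\lfloor\eta(n\ell^2)^{1/3}\rfloor,\qquad q=\lfloor n^{1/10}\rfloor,\qquad k=qk_0,\qquad g=n^{-1/5}.$$
Let $\Pi_1,\dots,\Pi_q$ be the coordinate projections onto consecutive blocks of size $k_0$, and set
$$S=\sum_bbg\,\Pi_b+z_d+z_o.$$
The block-diagonal part $z_d$ and the off-diagonal part $z_o$ have joint density proportional to
$$\exp\Big\{-\frac{\theta^2n^2}{2}\Big(\frac{|z_d|^2}{k_0}+\frac{|z_o|^2}{k}\Big)\Big\}$$
on the set
$$\|z_d\|<w:=\frac{C_1k_0}{\theta n},\qquad\|z_o\|<\frac{C_1k}{\theta n}.$$
For a sufficiently large absolute constant $C_1$, the matrix $S$ is interior. It is $\theta^2n^2/k$-convex, its force is at most $2C_1\theta n$, and $\|S\|\to0$. Choose $\theta=\delta/(2C_1)$.

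Define $h=\sqrt{\delta/(2nk_0)}$ and $D=h\sum_b\xi_b\Pi_b$ as before. This time the $\xi_b$ are independent two-sided exponential variables of variance one. Theorem 6.1 applies.

With high probability, $\max_b|\xi_b|\le\ell$, and some index $b_*$ satisfies $\xi_{b_*}\ge\ell/20$. In the independent copy, $|\xi'_{b_*}|\le\sqrt\ell$ with high probability. Put $s=h\ell/100$. Then
$$s\asymp k_0/n\asymp(\ell/n)^{2/3},$$
and $s\ge20w$ if $\eta$ is small enough.

Apply the quadratic perturbation bound to each block against all the others. Since $\|z_o\|^2/g=o(w)$, the $b$-th group of $k_0$ eigenvalues of $S+D/5$ lies within $2w$ of $bg+h\xi_b/5$. The error in (7.1) is $o(s)$.

So, on the scale $\lambda/\alpha+\beta$, the group $b_*$ lies to the right of $b_*g+3s/4$ in the first copy. In the second copy it lies to the left of $b_*g+s/4$. With $x=\alpha(b_*g+s/4-\beta)$, this gives
$$F_n'(x)\ge\frac{b_*k_0}{n},\qquad F_n(x+\alpha s/4)\le\frac{(b_*-1)k_0}{n}.$$
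Hence $L(F_n,F_n')\ge\min\{\alpha s/4,\,k_0/n\}$ with high probability. This completes the proof of Theorem 2.2. □

## 7.4 The Kolmogorov Distance

The Lévy distance in Theorem 2.2 cannot be replaced by the Kolmogorov distance.

**Proposition 7.1.** *For large $n$ there is $X\in\mathcal C_n$ with $\mathbf E\sup_x|F_n(x)-F(x)|\ge c/\sqrt n$.*

*Proof.* A standard Wishart matrix $W\in\mathbf S_n$ with $n+1$ degrees of freedom has density proportional to $e^{-\operatorname{tr}W/2}$ on the positive cone. So
$$X_0=\frac{W-(n+1)I}{\sqrt{2(n+1)}}\in\mathcal C_n.$$
Let $\xi=\operatorname{tr}X_0/\sqrt n$, and let $\xi'$ be an independent standard Gaussian variable. Then $X=X_0+(\xi'-\xi)I/\sqrt n$ also belongs to $\mathcal C_n$.

Put $x=-\sqrt{(n+1)/(2n)}$. If $\xi'>\xi$, then $F_n(x)=0$. If $\xi'<\xi-1$, then $nF_n(x)$ is at least the number of eigenvalues of $W$ in $[0,1]$. Both events have probability at least $c$.

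By [18], the $j$-th smallest singular value of a square standard Gaussian matrix of size $n$ is at most $Cj/\sqrt n$, except with probability $Ce^{-cj^2}$. By interlacing, $W$ therefore has at least $c\sqrt n$ eigenvalues in $[0,1]$ with high probability. The claim follows. □

We do not know whether $n^{-1/2}$ is the worst case in this distance.

# Appendix A. Tame Maps

Power series norms of the following kind, and their use for Jacobians, are familiar from free transport [12].

Let $z=(z_i)$ be a tuple of matrix variables, and fix $r>0$. A monomial
$$a_0z_{i_1}a_1\cdots z_{i_p}a_p$$
has constant matrix coefficients, and its variables may be transposed. Its *weight* at radius $r$ is $r^p\prod_j\|a_j\|$. For a sum or integral of monomials, let $\|\cdot\|_{(r)}$ be the infimum of the total weight over all representations. This norm is complete, submultiplicative, and invariant under transposition.

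**Definition A.1.** A map $\Phi$ is *tame* on $\mathcal O$ if, for some absolute constants $r,C>0$ and every $u\in\mathcal O$, the function $z\mapsto\Phi(u+z)-\Phi(u)$ has $\|\cdot\|_{(r)}\le C$.

Sums and products of bounded tame maps are tame. By the Neumann series, so are inverses, provided that they are bounded. The formula
$$K^{-1/2}=\frac2\pi\int_0^\infty(K+t^2)^{-1}dt$$
shows that $K\mapsto K^{\pm1/2}$ is bounded and Lipschitz for $\|\cdot\|_{(r)}$ near any constant matrix with $I\le K\le CI$.

Apply Hölder's inequality for Schatten norms $\|\cdot\|_p$ to the terms of degree one and two. For a tame map this gives
$$\|D\Phi[z]\|_p\le C\|z\|_p,\qquad\|D^2\Phi[z,z']\|_p\le C\|z\|\,\|z'\|_p,\qquad\|D^2\Phi[z,z]\|_1\le C|z|^2.\tag{A.1}$$
The last inequality and Taylor's formula imply (4.1).

**Lemma A.2.** *Under the assumptions of Lemma 4.3, the function $J=\log|\det\mathcal L|$ satisfies $|DJ[z]|\le Ck\|z\|_1$ and $|D^2J[z,z]|\le Ck|z|^2$.*

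*Proof.* Differentiating the series in $s$ represents $\mathcal L(u+z)$ as a sum of operators $\zeta\mapsto P\zeta Q$, where $P$ and $Q$ are $k\times k$ monomials in $z$. On the space of $k\times k$ matrices, such an operator has Hilbert–Schmidt norm $|P|\,|Q|$ and trace norm $\|P\|_1\|Q\|_1$. Restriction to $\mathbf S_k$ does not increase these norms.

For a $k\times k$ monomial $P$ whose coefficients have norm at most one, we have the following bounds.

- In degree zero, $|P|\le\sqrt k$ and $\|P\|_1\le k$.
- In degree one, $|P|\le|z|$ and $\|P\|_1\le\min\{\|z\|_1,\sqrt k\,|z|\}$.
- In degree two, $\|P\|_1\le|z|^2$.

So the derivatives of $\mathcal L$ in the direction $z$ satisfy
$$\|\mathcal L'\|_1\le Ck\|z\|_1,\qquad|\mathcal L'|\le C\sqrt k\,|z|,\qquad\|\mathcal L''\|_1\le Ck|z|^2.$$
The result follows from
$$J'=\operatorname{Tr}\mathcal L^{-1}\mathcal L',\qquad J''=\operatorname{Tr}\mathcal L^{-1}\mathcal L''-\operatorname{Tr}(\mathcal L^{-1}\mathcal L')^2.\qquad\square$$

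**Lemma A.3.** *For sufficiently small $\delta$, the equation $K=I+Y^TY$ of Section 6.3 has a symmetric solution $K=N+O(\|S\|)$ that is tame on $\mathcal O$. The maps $\Lambda$, $Y$ and $Z$ are tame as well, with constants independent of $\delta$.*

*Proof.* Fix $u\in\mathcal O$ and regard $M,T,S$ as series in the increment $z$. Take a small absolute radius $r$, and let $\delta\le r$. Then $M^{-1}$ and $T$ have bounded norms, and $\|S\|_{(r)}\le2r$.

Consider the symmetric series $K$ with $\|K-N(u)\|_{(r)}\le1/4$. On this ball, $\Lambda=K^{-1/2}SK^{1/2}$ has norm $O(r)$ and is $O(r)$-Lipschitz in $K$. The series for $Y$ therefore converges, $Y=-M^{-1}T^T+O(r)$, and $Y$ is $O(r)$-Lipschitz in $K$.

For small $r$, the map $K\mapsto I+Y^TY$ is thus a contraction of this ball into itself. Its fixed point has bounded norm, and so do $\Lambda$, $Y$ and $Z$. The same contraction, applied to constant matrices, shows that the solution near $N$ is unique and equals $N+O(\|S\|)$. Hence the local series define a single tame map on $\mathcal O$. □
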